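# Generic Normality and Nondegeneracy for Time-Invariant Discrete Systems with State-Dependent Control Region

Claude

*Autonomous unpublished manuscript*

*Smooth discrete optimal control problems are studied whose dynamics, stage cost and constraints are the same at every stage. The active constraints of a single stage are assumed to have independent gradients. After almost every time-invariant perturbation of the dynamics and cost, the following holds for all horizons and almost all initial states: the active gradients of the whole problem are independent at every admissible process, and every solution of the necessary optimality conditions is normal and nondegenerate. Versions are proved within the control-affine and the strictly convex linear-quadratic classes. The optimal process is generically unique up to the order of its stages. An open set of state-constrained examples shows that this last qualification cannot be dropped.*

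## 1. INTRODUCTION

The aim of this paper is to decide whether the necessary conditions of discrete optimal control form, for a typical time-invariant system, a well-posed system of equations. For problems with state-dependent control region such conditions were derived by Doležal [1], building on [2; 3]. He stresses that they are of practical use when the cost multiplier is nonzero and the unknowns match the equations in number. He proves normality when the only state constraint is the initial condition.

Later work obtains nondegenerate multipliers from additional hypotheses on the problem as a whole, see e.g. [4; 5]. Classical sensitivity theory [6] assumes independence of the active gradients, strict complementarity and a second-order condition. In explicit predictive control the failure of independence requires separate treatment [7]. These hypotheses couple all stages and change with the horizon, so they are hard to verify beforehand.

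In mathematical programming they are justified by the genericity theorems of Spingarn and Rockafellar [8] and of Jongen, Jonker and Twilt [9]. See [10] for semialgebraic problems and [11] for a recent discussion of problems with parameters. These theorems perturb each constraint separately. Applied to a control problem, they produce different dynamics or constraints at different stages, and so they say nothing about time-invariant systems. Example 1 shows that the perturbation of [8] can fail when it is applied alike at all stages.

The difficulty lies in processes which use one pair of state and control several times, since a perturbation then acts at all these stages at once. Such processes cannot be discarded as exceptional, for optimal processes may rest on a constraint or return to it repeatedly. Without control, a repetition makes the motion periodic, which is the situation of the Kupka–Smale theorem [12; 13]. With control, a process can follow an arbitrary walk in a finite graph. A related genericity theorem in continuous time, without state constraints, is due to Chitour, Jean and Trélat [14]. To our knowledge the time-invariant discrete problem with constraints has not been settled.

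Section 2 contains the main tool. Sard's theorem is applied to a smaller system in which repeated points are identified, and an algebraic argument carries the conclusion back to the original system. The control problem and the assumptions on its single stages are stated in Section 3.

The main result is Theorem 5 in Section 4. Under these assumptions, one random, arbitrarily small, time-invariant perturbation makes the problem nondegenerate for all horizons and almost all initial states. Section 5 shows that for strictly convex linear-quadratic problems $2n+m+1$ scalar parameters suffice, where $n$ and $m$ are the dimensions of state and control.

Uniqueness behaves differently from the time-varying case. In general the optimal processes can only be shown to be rearrangements of one another. For general dynamics we prove generic uniqueness when there are no intermediate state constraints and the rank condition of [1] holds. Section 6 gives an open set of state-constrained problems with exactly two optimal processes.

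## 2. PRELIMINARY RESULTS

We write $E^n$ for Euclidean space. Gradients and multipliers are row-vectors, "smooth" means $C^\infty$, and "almost all" refers to Lebesgue measure.

**Definition 1.** A finite system of smooth equalities and inequalities is *regular at a solution* if the gradients of its active constraints are linearly independent there. Equalities always count as active. The system is *regular* if it is regular at each of its solutions.

We shall use two standard facts, the parametric transversality theorem [15] and Hermite interpolation.

**Proposition 1.** (1) Let $M$ be a smooth manifold, $\mathscr P$ a finite dimensional space and $D:M\times\mathscr P\to E^s$ a smooth map with $\partial D/\partial p$ everywhere surjective. Then for almost all $p$ the derivative of $D(\cdot,p)$ is surjective at each of its zeros.

(2) The derivatives of orders $0,\dots,j$ of a polynomial of degree at most $(j+1)l-1$ can be prescribed arbitrarily at $l$ distinct points.

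The next proposition deals with repetitions. It is a case of a principle known in group theory: a map of free modules over the group ring of a free group is injective if its augmentation is injective, see Strebel [16]. We give a direct proof. The numbers $C_k(\omega)$ in it are coefficients of the Magnus expansion [17].

**Proposition 2.** Let $I$ be a finite set, $\mathscr W$ a real vector space, and $\mathscr A_i,\mathscr B_i:E^d\to\mathscr W$, $i\in I$, linear maps such that

$$\sum_{i\in I}(\mathscr B_i-\mathscr A_i)\Lambda_i=0\quad\text{only if all }\Lambda_i=0. \tag{2.1}$$

Let $i_1,\dots,i_K\in I$, with repetitions allowed, and let $\lambda_1,\dots,\lambda_K\in E^d$ satisfy

$$\mathscr B_{i_{k+1}}\lambda_{k+1}-\mathscr A_{i_k}\lambda_k=0,\qquad k=0,1,\dots,K, \tag{2.2}$$

where the terms with $\lambda_0$ and $\lambda_{K+1}$ are omitted. Then all $\lambda_k$ are zero.

*Proof.* For a word $\omega$ in the alphabet $I$, let $C_k(\omega)$ be the number of its occurrences in $i_1\dots i_k$ as a subsequence, not necessarily of consecutive letters. For the empty word put $C_k=1$. Then

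$$C_k(\omega j)-C_{k-1}(\omega j)=\begin{cases}C_{k-1}(\omega)&\text{if } i_k=j,\\ 0&\text{otherwise.}\end{cases} \tag{2.3}$$

Define

$$\Lambda_i(\omega)=\sum_{k:\ i_k=i}C_{k-1}(\omega)\lambda_k .$$

Multiplying (2.2) by $C_k(\omega)$ and summing over $k$, we get

$$\sum_{i\in I}(\mathscr B_i-\mathscr A_i)\Lambda_i(\omega)=\sum_{k=1}^K\bigl(C_k(\omega)-C_{k-1}(\omega)\bigr)\mathscr A_{i_k}\lambda_k .$$

The right-hand side is zero for the empty word. For $\omega=\omega'j$ it equals $\mathscr A_j\Lambda_j(\omega')$ by (2.3). Induction on the length of $\omega$, using (2.1), gives $\Lambda_i(\omega)=0$ for all $i$ and $\omega$.

Suppose that some $\lambda_k\ne0$. Take the largest such $k$ and put $\omega=i_1\dots i_{k-1}$. Then $C_{k-1}(\omega)=1$ and $C_{l-1}(\omega)=0$ for $l<k$. Hence $\lambda_k=\Lambda_{i_k}(\omega)=0$, a contradiction. □

Now consider variables $w_k\in E^{n_k}$, $k=0,\dots,K$. Each $w_k$ is subject to its own system of equalities and inequalities, with constraint functions $g_k(w_k)$. Neighbouring variables are linked by the equations

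$$\theta_p\bigl(\beta_k(w_{k-1})\bigr)-\alpha_k(w_k)=0,\qquad k=1,\dots,K. \tag{2.4}$$

Here $\alpha_k$, $\beta_k$ and $\theta:E^e\to E^d$ are smooth, and $\theta_p=\theta+p$ for a polynomial map $p$. The same $\theta_p$ occurs in all links.

**Theorem 1.** Let each of the systems $g_k$ be regular, and let $N\ge K-1$. Then for almost all $p$ of degree at most $N$ the joint system, consisting of all $g_k$ and (2.4), is regular.

*Proof.* We first specify the exceptional set. Choose a map $k\mapsto i_k$ of $\{1,\dots,K\}$ onto a set $I=\{1,\dots,l\}$. Let $Y$ be the space of points

$$y=\bigl(w_0,\dots,w_K,(\bar\alpha_i,\bar\beta_i)_{i\in I}\bigr),\qquad \bar\alpha_i\in E^d,\quad\bar\beta_i\in E^e .$$

The components of

$$g_k(w_k),\qquad \alpha_k(w_k)-\bar\alpha_{i_k},\qquad \beta_k(w_{k-1})-\bar\beta_{i_k} \tag{2.5}$$

do not depend on $p$. Choose any subfamily of them. Let $M$ be the set of $y$ at which its members vanish, their gradients are independent, and the $\bar\beta_i$ are distinct. This is a manifold. Put

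$$D_i(y,p)=\theta_p(\bar\beta_i)-\bar\alpha_i,\qquad i\in I.$$

By Proposition 1, for almost all $p$ the restriction of $D(\cdot,p)$ to $M$ has surjective derivative at its zeros. There are finitely many choices of the map and of the subfamily. Fix $p$ having this property for all of them.

Let $(w_0,\dots,w_K)$ solve the joint system. Let $\bar\beta_i$, $i\in I$, be the distinct values among the $\beta_k(w_{k-1})$, which determines the $i_k$. Put $\bar\alpha_i=\theta_p(\bar\beta_i)$. We obtain a point $y$ with $D(y,p)=0$.

Let $\mathscr N\subset Y^*$ be spanned by the gradients of those functions (2.5) which vanish at $y$. Choose among them a subfamily whose gradients form a basis of $\mathscr N$. Then $y$ lies on the corresponding $M$, and the tangent space of $M$ at $y$ is the annihilator of $\mathscr N$. Define maps into $\mathscr W=Y^*/\mathscr N$ by

$$\mathscr A_i\lambda=\lambda\,d\bar\alpha_i,\qquad \mathscr B_i\lambda=\lambda\,\theta_p'(\bar\beta_i)\,d\bar\beta_i .$$

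Our choice of $p$ says exactly that (2.1) holds.

Consider a vanishing combination of the active gradients of the joint system, with coefficients $\eta_k$ for $g_k$ and $\lambda_k$ for (2.4). Its part belonging to $w_k$ reads

$$\eta_kg_k'+\lambda_{k+1}\theta_p'(\bar\beta_{i_{k+1}})\beta_{k+1}'-\lambda_k\alpha_k'=0,\qquad k=0,\dots,K, \tag{2.6}$$

with the same omissions as in (2.2). Modulo $\mathscr N$ we have

$$\eta_kg_k'\,dw_k=0,\qquad \alpha_k'\,dw_k=d\bar\alpha_{i_k},\qquad \beta_{k+1}'\,dw_k=d\bar\beta_{i_{k+1}}.$$

Thus (2.6) gives (2.2), and all $\lambda_k$ vanish by Proposition 2. Then $\eta_kg_k'=0$, and the regularity of $g_k$ gives $\eta_k=0$. □

**Remark 1.** It is essential that all links point in the same direction. The system $w_0=0$, $w_1=\theta(w_0)$, $w_1=\theta(w_2)$, $w_2=0$ is irregular for every $\theta$.

## 3. TIME-INVARIANT DISCRETE OPTIMAL CONTROL PROBLEM

Let a horizon $K\ge1$ and an initial state $a\in E^n$ be given. The problem $P(K,a)$ is to minimize

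$$J=\sum_{k=0}^{K-1}h(x_k,u_k)+\varphi(x_K) \tag{3.1}$$

subject to

$$x_0=a,\qquad x_{k+1}=f(x_k,u_k),\qquad k=0,\dots,K-1, \tag{3.2}$$

$$u_k\in U(x_k),\qquad k=0,\dots,K-1, \tag{3.3}$$

$$x_k\in X,\quad k=1,\dots,K-1,\qquad x_K\in X^*. \tag{3.4}$$

The constraining sets are

$$U(x)=\{u\in E^m\mid Q(x,u)=0,\ q(x,u)\le0\},$$

$$X=\{x\mid S(x)=0,\ s(x)\le0\},\qquad X^*=\{x\mid S^*(x)=0,\ s^*(x)\le0\}.$$

All functions are smooth, and any of the constraints in (3.3), (3.4) may be absent. We write $z_k=(x_k,u_k)$ for the *pairs* of a process and $z=(z_0,\dots,z_{K-1},x_K)$ for the process itself. It is *admissible* if it satisfies (3.2)–(3.4). Two processes are *rearrangements* of each other if they contain the same pairs with the same multiplicities.

Introduce the Hamiltonian $H_{k+1}=\mu h+\lambda_{k+1}f$.

**Definition 2.** An admissible process is an *extremal* if there are multipliers $\mu\le0$, $\lambda_k$, $\zeta_k$, $\xi_k\le0$, $\psi_k$, $\nu_k\le0$, not all zero, such that the multipliers of inactive inequalities vanish and

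$$\lambda_k=\frac{\partial H_{k+1}}{\partial x}+\zeta_k\frac{\partial Q}{\partial x}+\xi_k\frac{\partial q}{\partial x}+\psi_kS'+\nu_ks', \tag{3.5}$$

$$0=\frac{\partial H_{k+1}}{\partial u}+\zeta_k\frac{\partial Q}{\partial u}+\xi_k\frac{\partial q}{\partial u}, \tag{3.6}$$

$$\lambda_K=\mu\varphi'+\psi_K(S^*)'+\nu_K(s^*)'. \tag{3.7}$$

Here (3.5), (3.6) are taken at $z_k$ for $k=0,\dots,K-1$, with $\psi_0=0$ and $\nu_0=0$, and (3.7) is taken at $x_K$.

These are the relations of [1, Theorem 5], with a terminal cost added and with $\lambda_0$ as the multiplier of the initial condition. By the Fritz John rule every locally optimal process is an extremal. If (3.2)–(3.4) is regular at an extremal, then $\mu\ne0$. We then put $\mu=-1$, and the other multipliers are unique.

Let $T(z)$ be the space of variations $\delta z$ annihilated by the gradients of all active constraints in (3.2)–(3.4). The Lagrangian is $-J$ plus the sum of the constraint functions times their multipliers, with (3.2) written as $a-x_0=0$, $f(z_k)-x_{k+1}=0$.

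**Definition 3.** An extremal $z$ is *nondegenerate* if

(a) the system (3.2)–(3.4) is regular at $z$;

(b) the multipliers of all active inequalities are nonzero;

(c) the Hessian of the Lagrangian is a nondegenerate form on $T(z)$.

The problem $P(K,a)$ is *nondegenerate* if (3.2)–(3.4) is regular at every admissible process and all extremals are nondegenerate.

The equality constraints, (3.5)–(3.7) and the complementarity equations form a square system. At a nondegenerate extremal its Jacobian is nonsingular. Hence the extremal is isolated, depends smoothly on parameters, and is found by Newton's method from nearby starting values. It is locally optimal exactly when the form in (c) is negative definite, cf. [6; 9].

We consider two alternative settings. Each consists of an assumption on single stages and a class of perturbations.

**Assumption 1 (general dynamics).** The systems $(Q,q)$ and $(Q,q,S,s)$ are regular in the variables $(x,u)$, and $(S^*,s^*)$ is regular in $x$.

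In this setting $f$ is replaced by $f+p(x,u)$, and the sets $U(x)$, $X$, $X^*$ are left unchanged. We call $a$ *proper* if the system $Q(a,u)=0$, $q(a,u)\le0$ is regular in $u$. Almost every $a$ is proper. Indeed, each choice of active constraints determines a manifold in the graph of $U$. An improper $a$ is a critical value of the projection of such a manifold to $E^n$, so Sard's theorem applies.

**Assumption 2 (state-dependent coefficients).** For a smooth map $\theta=(\theta^0,\theta^1)$ and smooth $F,\tilde Q,\tilde q$ we have

$$f(x,u)=\theta^0(x)+F(\theta^1(x),u),\qquad Q(x,u)=\tilde Q(\theta^1(x),u),\qquad q(x,u)=\tilde q(\theta^1(x),u).$$

The system $\tilde Q(y,u)=0$, $\tilde q(y,u)\le0$ is regular in $(y,u)$, and the systems $(S,s)$ and $(S^*,s^*)$ are regular in $x$.

In this setting $\theta$ is replaced by $\theta+p(x)$, and every $a$ is called proper. The main example is

$$f(x,u)=\theta^0(x)+G(x)u,\qquad U(x)=\{u\mid Cu\le d(x)\},\qquad \theta^1=(G,d).$$

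Here the condition on $\tilde q$ holds automatically, and the perturbed system has the same form. If $h$ is convex in $u$, such a problem is directionally convex in the sense of [1], and its extremals maximize the Hamiltonian over $U(x_k)$.

In both settings the cost is perturbed to $h+r(x,u)$ and $\varphi+bx$, where $b$ is a row-vector.

## 4. GENERIC NONDEGENERACY FOR NONLINEAR CONTROL PROBLEMS

We first fix the horizon and the initial state. In Theorems 2–4 the perturbations $p$ and $r$ are polynomials of degree at most $N$, where $N\ge3K$ is fixed.

**Regularity of the constraints.**

**Theorem 2.** Let Assumption 1 or 2 hold and let $a$ be proper. Then for almost all $p$ the system (3.2)–(3.4) is regular. In particular, whatever the cost, every extremal is normal and has unique multipliers with $\mu=-1$.

*Proof.* Under Assumption 1, apply Theorem 1 with $w_k=z_k$ for $k<K$, $w_K=x_K$, $\alpha_k(w_k)=x_k$, $\beta_k$ the identity and $\theta=f$. The system for $w_0$ consists of $x_0=a$ and (3.3). It is regular because $a$ is proper.

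Under Assumption 2, introduce variables $y_k=(y_k^0,y_k^1)$ and the links $y_k=\theta_p(x_k)$. Put $w_0=x_0$, subject to $x_0=a$. Put $w_{k+1}=(y_k,u_k,x_{k+1})$, subject to

$$x_{k+1}=y_k^0+F(y_k^1,u_k),\qquad \tilde Q(y_k^1,u_k)=0,\qquad \tilde q(y_k^1,u_k)\le0,$$

and to the constraint (3.4) on $x_{k+1}$. Only the first equation contains $y^0_k$, and the remaining two groups of constraints involve disjoint variables. So each of these systems is regular, and Theorem 1 applies. Eliminating the $y_k$ by means of the links preserves regularity and gives (3.2)–(3.4). □

**Nondegeneracy of the extremals.** Let $\Pi$ be the space of parameters $\pi=(r,b)$, and let $J_\pi$ be the perturbed cost. Part (b) of the next theorem is a finite-horizon analogue of Mañé's generic uniqueness of minimizing measures [18].

**Theorem 3.** Suppose that (3.2)–(3.4) is regular. Then for almost all $\pi$:

(a) all extremals are nondegenerate;

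(b) any two extremals of equal cost are rearrangements of each other.

*Proof.* (a) Choose a partition of $\{0,\dots,K-1\}$. Let $L$ be the linear space of processes with $z_k=z_l$ whenever $k,l$ are in the same class. Choose also a subfamily of the constraint functions. Let $M$ be the manifold of those $z\in L$ at which different classes have different pairs, the chosen functions vanish, and their gradients restricted to $L$ are independent.

There are finitely many such $M$. Every admissible $z$ lies on one of them in such a way that

$$T_zM=T(z)\cap L. \tag{4.1}$$

To see this, take the partition given by the coincidences among the $z_k$. Then take active constraints whose restricted gradients form a basis of the span of all restricted active gradients.

For $z\in M$ let $\Sigma_z$ be the set of $\pi$ for which $J_\pi'(z)$ vanishes on $T_zM$. The gradients of $r$ at the distinct pairs are arbitrary, and so is $b$. Hence $\pi\mapsto J_\pi'(z)|_L$ is onto $L^*$, and $\Sigma_z$ is an affine space of codimension $\dim M$. These spaces form a smooth bundle $\Sigma$ over $M$ with $\dim\Sigma=\dim\Pi$. The projection $\Sigma\to\Pi$ therefore maps null sets to null sets.

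Consider the points $(z,\pi)$ at which (4.1) holds and $z$ is a degenerate extremal. They form a Borel subset of $\Sigma$. By Fubini's theorem it suffices to show that this subset is null in each fibre.

Fix an admissible $z$ satisfying (4.1). Let $\Pi_z\subset\Sigma_z$ be the affine space of those $\pi$ for which $J_\pi'(z)$ vanishes on the whole of $T(z)$. We may assume it is nonempty. On $\Pi_z$ the multipliers solving (3.5)–(3.7) with $\mu=-1$, regardless of their signs, are affine functions of $\pi$. The determinant of the Hessian on $T(z)$ is a polynomial in $\pi$. We show that neither this determinant nor the multiplier of an active inequality vanishes identically.

Let $q^j$ be active at $z_k$. Add to $r$ a polynomial whose gradient is $t(q^j)'(z_k)$ at the point $z_k$ and zero at the other distinct pairs. The parameter stays in $\Pi_z$, and $\xi_l^j$ increases by $t$ for every $l$ with $z_l=z_k$. The same argument applies to $s^j$, where a possible term at $l=0$ is absorbed by $\lambda_0$. For a terminal inequality we change $b$ instead.

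Next add to $r$ a polynomial which has zero gradient, and Hessian equal to $t$ times the identity, at all the pairs. The multipliers do not change, and $t\sum_{k<K}|\delta z_k|^2$ is subtracted from the Hessian of the Lagrangian. The sum is positive definite on $T(z)$, because $\delta z_{K-1}$ determines $\delta x_K$. So the determinant is nonzero for large $t$.

The bad parameters thus lie in the zero set of a nonzero polynomial on $\Pi_z$. This is a null subset of $\Sigma_z$.

(b) By the implicit function theorem, the nondegenerate extremals lie on countably many smooth branches $z(\pi)$. Each is defined on an open subset of $\Pi$ and has a constant active set. For two branches consider

$$\Delta(\pi)=J_\pi(z^1(\pi))-J_\pi(z^2(\pi)).$$

By stationarity its derivative in the direction $\delta r$ is

$$\sum_k\delta r(z^1_k)-\sum_k\delta r(z^2_k).$$

The values of $\delta r$ at $2K$ distinct points are arbitrary. So $\Delta'\ne0$ unless the two processes are rearrangements of each other. The zeros of $\Delta$ at which $\Delta'\ne0$ form a null set. □

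**Uniqueness.** We now impose the rank condition (5.4) of [1]:

$$\text{for every }x\text{ the system }Q(x,u)=0,\ q(x,u)\le0\text{ is regular in }u. \tag{4.2}$$

**Theorem 4.** Let Assumption 1 and (4.2) hold, and let the constraints $S,s$ be absent. Suppose that $a$ is not a point of $X^*$ at which a terminal constraint is active. Then for almost all $(p,\pi)$ no extremal passes twice through the same state, and distinct extremals have distinct costs.

*Proof.* By Theorem 2 we need only consider normal extremals. Take an admissible process with a repeated state. Record which of its states coincide, which of its pairs coincide, and which constraints are active. There are finitely many such records, and we exclude each of them.

Let there be $N_x$ distinct states and $N_z$ distinct pairs. Every state other than $a$ is first entered by some pair, and the first repetition of a state is produced by a further pair. Hence $N_z\ge N_x$.

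For each distinct pair $e$ let $d_e$ be $m$ minus the number of constraints (3.3) active there, and put $d=\sum_ed_e$. Let $\tau$ be the number of active terminal constraints. If $\tau>0$, then $x_K\ne a$.

Let $L$ be the linear space of processes having the recorded coincidences, so that $\dim L=nN_x+mN_z$. Let $M\subset L$ consist of the points whose $N_z$ pairs are distinct and which satisfy $x_0=a$, (3.3) and (3.4) with the recorded active sets. By (4.2) and the condition on $a$, this is a manifold of dimension $n(N_x-1)+d-\tau$.

On $M$ the dynamics amount to $nN_z$ equations, which prescribe the values of $p$ at the distinct pairs. Their solutions $(z,p)$ form a bundle $\Gamma$ of affine spaces $\Gamma_z$ over $M$. Let $\Gamma^\circ$ be the open subset of $\Gamma$ where these equations have full rank on $T_zM$. By Proposition 1, for almost all $p$ every $(z,p)\in\Gamma$ lies in $\Gamma^\circ$. On $\Gamma^\circ$ the space $T(z)\cap L$ has dimension

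$$\varkappa=d-\tau-n(N_z-N_x+1)<d-\tau . \tag{4.3}$$

Let $\Sigma$ consist of the points $(z,p,\pi)$ with $(z,p)\in\Gamma^\circ$ and $J_\pi'(z)=0$ on $T(z)\cap L$. As in Theorem 3, it is a bundle over $\Gamma^\circ$ whose fibres are affine spaces of codimension $\varkappa$ in $\Pi$. Its dimension equals that of the space of all $(p,\pi)$. It remains to show that the points at which $z$ is a normal extremal form a null subset of $\Sigma$.

Define

$$\sigma(\delta z)=\Bigl(\sum_{k:\ z_k=e}\delta z_k\Bigr)_e .$$

The parameters $\pi$ for which $J_\pi'(z)$ vanishes on $T(z)$ form an affine space, possibly empty, of codimension at least the rank of $\sigma$ on $T(z)$. By (4.3) and Fubini's theorem it suffices to prove that, for fixed $z$, this rank is at least $d-\tau$ for almost all $p\in\Gamma_z$.

Omit the terminal constraints for a moment. By (4.2) the variations are then given by

$$\delta x_0=0,\qquad \delta x_{k+1}=(f+p)'(z_k)\,\delta z_k,\qquad \delta u_k=W_k\delta x_k+v_k .$$

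The matrices $W_k$ do not depend on $p$, and $v_k$ ranges over the common kernel of the $u$-gradients of the constraints active at $z_k$. The linear map $(v_k)\mapsto\sigma(\delta z)$ depends polynomially on $p$. There is a $p\in\Gamma_z$ for which all $(f+p)'(z_k)$ vanish, and for this $p$ the rank is $d$. So the rank is at least $d$ for almost all $p\in\Gamma_z$. Restoring the terminal constraints lowers it by at most $\tau$. This proves the first assertion.

An admissible process without repeated states is determined by its set of pairs, since it starts at $a$ and only one pair leaves each state. The second assertion now follows from Theorems 2 and 3. □

**All horizons at once.** Fix $\varepsilon>0$. We take for $r$, and for each component of $p$, an entire function

$$\varepsilon\sum_\iota\gamma_\iota\frac{w^\iota}{\iota!}, \tag{4.4}$$

where $\iota$ runs over the multi-indices and $w$ is the argument of the function. All coefficients $\gamma_\iota$, and the components of $b/\varepsilon$, are independent and uniformly distributed in $[-1,1]$. As $\varepsilon\to0$, these perturbations tend to zero with all derivatives, uniformly on compact sets. This way of passing from polynomial families to typical functions is in the spirit of [19].

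**Theorem 5.** Let Assumption 1 or 2 hold. With probability one there is a null set $Z\subset E^n$ such that, for every $K$ and every $a\notin Z$, the perturbed problem $P(K,a)$ has the following properties.

(a) It is nondegenerate.

(b) Any two of its optimal processes are rearrangements of each other.

(c) In the setting of Assumption 1, if (4.2) holds and $S,s$ are absent, it has at most one optimal process.

*Proof.* The coefficients range over a compact cube, and the data depend continuously on them together with all derivatives. For fixed $K$, the set of coefficients and initial states for which a conclusion of Theorems 2–4 fails is a finite union of projections of locally closed sets. It is $\sigma$-compact, and so measurable. This justifies the use of Fubini's theorem in these variables, here and above.

Fix $K$ and a proper $a$. For (c) exclude also the points of $X^*$ with an active constraint, which form a null set. Fix all coefficients of degree greater than $3K$ and include their terms in the data. The assumptions are unaffected, so Theorems 2–4 apply to the remaining coefficients. Thus the conclusions hold with probability one for this $K$ and $a$. Apply Fubini's theorem with respect to $a$, and take the union of the exceptional sets over $K$. □

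We call the control region *locally bounded* if $U$ maps bounded sets into bounded sets. Under Assumption 2 we require this of $y\mapsto\{u\mid\tilde Q(y,u)=0,\ \tilde q(y,u)\le0\}$.

**Corollary 1.** Let Assumption 1 or 2 hold and let the control region be locally bounded. Let $O_K$ be the set of $a$ for which $P(K,a)$ is nondegenerate.

(a) With probability one, every $O_K$ is open and of full measure. Near each of its points all extremals are given by finitely many smooth functions of $a$.

(b) Let $2\le l\le\infty$. Give the space of $C^l$ data $(f,h,\varphi)$, respectively $(\theta,h,\varphi)$, the topology of $C^l$ convergence on compact sets. For a residual set of data, every $O_K$ is open and of full measure.

*Proof.* Nondegeneracy is an open property of the $C^2$ data and $a$ jointly. Otherwise a sequence of problems would converge to a nondegenerate one, each having an admissible process $z^i$ which is irregular or is a degenerate extremal. By local boundedness we may assume $z^i\to z$, with $z$ admissible for the limit problem.

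Regularity at $z$ implies regularity at $z^i$ for large $i$. Hence these $z^i$ are extremals, their multipliers converge, and $z$ is an extremal. By (b) of Definition 3 the active sets eventually coincide. Then $z^i$ is nondegenerate for large $i$, a contradiction.

For $a\in O_K$ the extremals are isolated and form a compact set, so they are finite in number. The same compactness argument shows that their smooth continuations contain all extremals for nearby initial states. With Theorem 5 this proves (a).

For a closed ball $B$, openness implies that the measure of $B\setminus O_K$ is an upper semicontinuous function of the data. By Theorem 5 and the density of smooth data, it vanishes on a dense set. So it vanishes on a residual set. Countably many $B$ and $K$ give (b). □

## 5. GENERIC NONDEGENERACY FOR LINEAR CONTROL PROBLEMS

The perturbations used so far destroy linearity. For linear systems a fixed finite number of parameters serves all horizons. Let all constraint functions in (3.3), (3.4) be affine, and let

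$$f(x,u)=\rho(Ax+Bu)+c,\qquad h(z_k)=\tfrac12z_k^{\mathrm T}Rz_k+rz_k .$$

The matrices $A,B$ are arbitrary and fixed, $R$ is symmetric positive definite, and $\varphi$ is a convex polynomial of degree at most two. The parameters are the scalar $\rho$, the vector $c\in E^n$ and the row-vector $r\in E^{n+m}$.

**Theorem 6.** Let Assumption 1 hold for this problem. For almost all $(\rho,c,r)$, the problem $P(K,a)$ is nondegenerate for every $K$ and almost every $a$.

*Proof.* As in Theorem 5, it suffices to fix $K$ and a proper $a$. Condition (c) of Definition 3 follows from strict convexity. Fix a set of constraints containing all equalities, regarded as a possible active set. Let $g_k$ collect its members at stage $k$ other than the dynamics, including the initial condition at $k=0$.

For $\rho\ne0$, scaling the variations at stage $k$ by $\rho^k$ reduces the linearized equations to those with $\rho=1$. So the rank of the gradients does not depend on $\rho\ne0$.

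*Dependent gradients.* Fix a nontrivial vanishing combination for $\rho=1$, with coefficients $\lambda_1,\dots,\lambda_K$ for the dynamics and $\eta_k$ for $g_k$. If all $\lambda_k$ vanish, the gradients of a single stage are dependent. By Assumption 1 and the choice of $a$, our set is then never the active set of an admissible process.

Otherwise, for general $\rho$, the combination of the constraint functions with coefficients $\rho^{-k}\lambda_k$, $\rho^{-k}\eta_k$ has zero gradient. It is therefore the constant

$$\Bigl(\sum_{k=1}^K\rho^{-k}\lambda_k\Bigr)c+\sum_{k=0}^K\rho^{-k}\eta_kg_k(0).$$

This constant must vanish if the set is active at some process. The coefficient of $c$ is nonzero for all but finitely many $\rho$. So this happens only on a null set of parameters.

*Independent gradients.* With the chosen constraints treated as equalities, the cost has a unique stationary point $z$. Select an inequality of the set, say at stage $k$. Consider the variations on which its gradient equals one and all other gradients of the set vanish. Let $\delta z$ minimize $J''[\delta z,\delta z]$ among them. It is a rational function of $\rho$ and does not depend on $c$ or $r$.

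The multiplier of the selected inequality equals $J'(z)\delta z$. By minimality, $J''[\delta z,\cdot]$ is a combination of the constraint gradients, so $J''[\delta z,z]$ does not depend on $r$. Hence the multiplier is an affine function of $r$ with linear part $r\sum_{l<K}\delta z_l$. It suffices to show that this sum is not identically zero as a function of $\rho$.

Put $\delta z_l=\rho^{l-k}y_l$. The vector $y=(y_0,\dots,y_{K-1})$ ranges over an affine space $Y$ which does not depend on $\rho$ and does not contain zero. Let $i\le K-1$ be the largest index such that $Y$ contains a vector with $y_l=0$ for all $l<i$. Let $\chi$ be the least value of $|y_i|_R=(y_i^{\mathrm T}Ry_i)^{1/2}$ on such vectors. The maximality of $i$ and $0\notin Y$ give $\chi>0$.

The minimizer $y(\rho)$ minimizes

$$\sum_{l<K}\rho^{2(l-i)}|y_l|_R^2+\rho^{2(K-i)}\Phi(y_{K-1}),$$

where $\Phi$ is a fixed nonnegative quadratic form. As $\rho\to0$, the upper limit of the minimum is at most $\chi^2$. Consequently $y_l(\rho)\to0$ for $l<i$. The projection of $Y$ to the coordinates $y_0,\dots,y_i$ is closed, so $\liminf|y_i(\rho)|_R\ge\chi$. All terms with $l\ne i$ must then tend to zero, and

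$$\Bigl|\sum_{l<K}\rho^{l-i}y_l(\rho)\Bigr|_R\to\chi>0 .$$

Thus $\sum_l\delta z_l\ne0$ for all but finitely many $\rho$, and the multiplier is nonzero for almost all parameters. There are finitely many sets of constraints, which completes the proof. □

## 6. EXAMPLES

**Example 1.** Constant shifts alone do not give regularity. Let $n=m=1$, $K=4$, let there be no terminal constraint, and consider

$$x_{k+1}=-x_k+u_k+c,\qquad u_k\le b_1,\qquad x_k\le b_2 .$$

Let $(c,b_1,b_2)$ be near $(0,1,1)$ and $a$ near $-1$. There is an admissible process with $x_1=b_2$ and $u_1=u_2=b_1$. For it

$$x_2=b_1+c-b_2,\qquad x_3=b_2 .$$

The bounds on $x_1,u_1,u_2,x_3$ are all active, while the dynamics give $x_3=x_1-u_1+u_2$. So the system is irregular for all these shifts and initial states. In particular, the parameter $\rho$ cannot be omitted from Theorem 6.

**Example 2.** With state constraints, uniqueness is not generic. Let $n=m=1$, $K=5$, $a=0$, and

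$$f=u,\qquad U=[-1,2],\qquad X=X^*=[0,1],\qquad h=-(x-u)^2-\tfrac14u,\qquad\varphi=2x .$$

The cost is a strictly concave function of $(x_1,\dots,x_5)\in[0,1]^5$, so it is minimized only at vertices. At a vertex it equals $2x_5$, minus the number of changes in $0,x_1,\dots,x_5$, minus a quarter of the number of ones.

Five changes give $-15/4$, and three or fewer give at least $-17/4$. Four changes give $-18/4$ or $-19/4$. The last value is attained exactly at

$$(1,1,0,1,0)\qquad\text{and}\qquad(1,0,1,1,0). \tag{6.1}$$

At both points the partial derivatives of the cost are negative in the coordinates equal to one and positive in those equal to zero.

Now perturb $f,h,\varphi$ slightly in the $C^1$ sense, and take $a$ near zero. Each transition $x_k\to x_{k+1}$ is still produced by exactly one admissible control. The cost, as a function on the cube, changes little in $C^1$. Its minimizers must then lie near the points (6.1), and the signs of the derivatives force them to be among these points.

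Both processes consist of the transitions $a\to1$, $1\to1$, $0\to1$, and twice $1\to0$. Their costs therefore remain equal. Every nearby time-invariant problem has exactly two optimal processes, so (b) of Theorem 5 cannot be strengthened to uniqueness.

## 7. CONCLUSIONS

For smooth time-invariant discrete systems, regularity of the constraints of a single stage was shown to imply generic nondegeneracy of the whole problem, for all horizons and almost all initial states. In this sense the necessary conditions of [1] can be used with $\mu=-1$ also in the presence of state constraints, and they form a nonsingular square system. If the control region is locally bounded, they select finitely many candidates, which depend smoothly on the initial state. Time invariance can, however, produce several optimal processes which no small time-invariant perturbation separates.

The results are qualitative, and no bounds uniform in the horizon are asserted. Periodic boundary conditions are not covered. It also remains open whether, for nonlinear systems, polynomial perturbations of one fixed degree suffice for all horizons.

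## REFERENCES

[1] J. Doležal: Necessary optimality conditions for discrete systems with state-dependent control region. Kybernetika *11* (1975), 6, 423–450.

[2] M. D. Canon, C. D. Cullum, E. Polak: Theory of Optimal Control and Mathematical Programming. McGraw-Hill, New York 1970.

[3] V. G. Boltjanskij: Optimal Control of Discrete Systems (in Russian). Nauka, Moscow 1973.

[4] R. Kipka, R. Gupta: The discrete-time geometric maximum principle. arXiv:1707.03873 (2017).

[5] R. Andreani, J. F. Matos Ascona, V. A. de Oliveira: A weak maximum principle for discrete optimal control problems with mixed constraints. J. Optim. Theory Appl. *203* (2024).

[6] A. V. Fiacco: Sensitivity analysis for nonlinear programming using penalty methods. Math. Programming *10* (1976), 287–311.

[7] P. Tøndel, T. A. Johansen, A. Bemporad: An algorithm for multi-parametric quadratic programming and explicit MPC solutions. Automatica *39* (2003), 489–497.

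[8] J. E. Spingarn, R. T. Rockafellar: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. *4* (1979), 425–430.

[9] H. Th. Jongen, P. Jonker, F. Twilt: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht 2000.

[10] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. *26* (2016), 513–534.

[11] X. Jiang, C. He, M. Hong, S. Zhang: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026).

[12] I. Kupka: Contribution à la théorie des champs génériques. Contributions to Differential Equations *2* (1963), 457–484.

[13] S. Smale: Stable manifolds for differential equations and diffeomorphisms. Ann. Scuola Norm. Sup. Pisa *17* (1963), 97–116.

[14] Y. Chitour, F. Jean, E. Trélat: Singular trajectories of control-affine systems. SIAM J. Control Optim. *47* (2008), 1078–1095.

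[15] V. Guillemin, A. Pollack: Differential Topology. Prentice-Hall, Englewood Cliffs 1974.

[16] R. Strebel: A homological approach to the derived series of a group. Comment. Math. Helv. *49* (1974), 302–332.

[17] W. Magnus: Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. Math. Ann. *111* (1935), 259–280.

[18] R. Mañé: Generic properties and problems of minimizing measures of Lagrangian systems. Nonlinearity *9* (1996), 273–310.

[19] B. R. Hunt, T. Sauer, J. A. Yorke: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Amer. Math. Soc. *27* (1992), 217–238.
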